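\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\Rint}{R_T^{\mathrm{int}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Many Asleep, Few Awake: Internal Regret in Sleeping Bandits\\ with No Dependence on the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{internal regret} in \emph{sleeping bandits} with adversarial losses and availabilities. For $K$ arms, at most $A$ of which are available in a round, Gaillard, Saha and Dan bounded the expected regret of every pair of arms by $O(\sqrt{TA\log K})$. We prove that in their setting, where the adversary is oblivious, the regret can be brought down to
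\[
O\big(\sqrt{T\log A}+\sqrt T\log\log T\big),
\]
however large $K$ is. For bounded $A$ this is within a factor $\log\log T$ of the optimal rate for two arms. We also show that obliviousness is necessary: with three available arms per round and $K\le T$, an adaptive adversary forces regret $\Omega(\sqrt{T\log K})$, and this order is tight. Our strategy comes from a minimax argument and is not computationally efficient.
\end{abstract}

\section{Introduction}

In \emph{sleeping bandits}, the arms on offer change from round to round \cite{KNS}. The catalogue is often far larger than any one offer: a news site holds a handful of current stories, and new ones keep replacing them. The total number of arms $K$ then grows with the horizon $T$, while the number $A$ of simultaneously available arms stays small.

Gaillard, Saha and Dan \cite{GSD} introduced \emph{internal sleeping regret} for this model. It measures how much the learner would have saved by replacing each play of arm $i$ with arm $j$ whenever $j$ was available. Their main theorem bounds its expectation by $2(2\log K\sum_t|S_t|)^{1/2}\le 2\sqrt{2TA\log K}$, where $S_t$ is the available set in round $t$. The factor $\log K$ is the usual price of protecting $K^2$ comparisons at once, although at most $A^2$ of them matter in any round. We ask whether this price has to be paid. Our contributions are the following.

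\begin{itemize}[leftmargin=*]
\item \textbf{A Regret Bound Free of $K$.} Against an oblivious adversary, one strategy achieves regret $O(\sqrt{T\log A}+\sqrt T\log\log T)$ for every pair of arms (Theorem~\ref{thm:main}).

\item \textbf{Going Below $\sqrt{T\log K}$.} A small change to the variance computation in \cite{GSD} gives $4\sqrt{T\log K}$ (Lemma~\ref{lem:exp}), and we use this as a subroutine. The substance of Theorem~\ref{thm:main} is to go below that rate. For instance, if $A=\mathrm{polylog}(T)$ and $K=T^{\Theta(1)}$, the factor multiplying $\sqrt T$ drops from $\sqrt{\log T}$ to $\log\log T$.

\item \textbf{Oblivious versus Adaptive Adversaries.} If losses may react to past plays, regret $\Omega(\sqrt{T\log\min\{K,T\}})$ is unavoidable already for $A=3$ (Theorem~\ref{thm:lower}). So no analysis that also covers adaptive adversaries, as that of \cite{GSD} does, can give Theorem~\ref{thm:main}.
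\end{itemize}

\textbf{Related Works.} Internal regret originates in learning in games \cite{FV}, and bandit algorithms for it were given in \cite{Stoltz,BM}. To our knowledge, the bound of \cite{GSD} is the best published one for the sleeping version. Nguyen and Mehta \cite{NM} improved its consequence for \emph{external} sleeping regret to $O(\sqrt{TA\log K})$, by minimizing that regret directly.

The work closest in spirit concerns switching regret. Marinov and Zimmert \cite{MZ} showed that an adaptive adversary prevents adaptation to the number of switches. Qian and Wei \cite{QW} and Zhang \cite{Zhang} obtained positive results for oblivious adversaries. Two ideas that we use appear in this line of work: negative regret can pay for extra exploration \cite{QW}, and an adaptive adversary can withdraw a good arm once it is noticed \cite{MZ,QW}. Change detection by tests at random scales goes back to \cite{AGO,WL}.

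We also use the passage from adversarial to Bayesian regret \cite{BDKP,RVR}, inverse gap weighting \cite{AL} with the log-barrier normalization of \cite{FGMZ}, bounds on selection bias by entropy or description length \cite{RZ,Dwork}, and classical chaining.

\section{Problem Formulation}

\paragraph{Problem Setting.} In round $t=1,\dots,T$ the learner is shown a nonempty set $S_t\subseteq[K]$ with $|S_t|\le A$. It plays $k_t\in S_t$ and sees only $\ell_t(k_t)\in[0,1]$. It knows $T$ and $A$. As in the problem setting of \cite{GSD}, the adversary is \emph{oblivious} unless stated otherwise: it fixes $(S_t,\ell_t)_{t\le T}$ in advance. An \emph{adaptive} adversary may let round $t$ depend on $k_1,\dots,k_{t-1}$.

\paragraph{Internal Sleeping Regret.} A \emph{pair} is an ordered pair $e=(i,j)$ of distinct arms. It is \emph{awake} in round $t$ if $i,j\in S_t$. Following \cite{GSD}, let
\[
\Rint(i\to j)=\sum_{t=1}^T\big(\ell_t(i)-\ell_t(j)\big)\one\{k_t=i,\ j\in S_t\}.
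\]
The objective, as in their theorem, is $\max_{i\ne j}\E[\Rint(i\to j)]$.

\paragraph{Notation.} Logarithms are natural and $H$ is Shannon entropy. We write $\one_a$ for the unit vector of arm $a$, and $x^\pm=\max\{\pm x,0\}$.

\paragraph{A Baseline.} The algorithm SI-EXP3 of \cite{GSD}, recalled in Appendix~\ref{app:prelim}, has the following guarantee.

\begin{lemma}\label{lem:exp}
Run SI-EXP3 with learning rate $\eta\in(0,1]$ on a set $\mathcal D$ of rounds. The event $\{t\in\mathcal D\}$, the set $S_t$ and the losses $\ell_t$ may depend on everything that precedes the algorithm's draw in round $t$. Then the expected regret of any pair on these rounds is at most $2\log K/\eta+2\eta\,\E|\mathcal D|$. In particular, regret $4\sqrt{T\log K}$ is achievable against adaptive adversaries.
\end{lemma}

\paragraph{A Bayesian Reformulation.} An \emph{instance} is a sequence $(S_t,\ell_t)_{t\le T}$ together with a \emph{target pair} $(I,J)$, which is not shown to the learner.

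\begin{lemma}\label{lem:bayes}
Suppose that for every $K\le AT$ and every prior on instances with losses in $\{0,1\}$, some strategy satisfies $\E[\Rint(I\to J)]\le B$. Then for every $K$ there is a strategy with $\max_{i\neq j}\E[\Rint(i\to j)]\le B$ against all oblivious adversaries.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{SI-Watch: Internal Sleeping Regret for Arbitrarily Many Arms}

We first explain the idea informally. Few pairs can be awake for a long time, and protecting those is cheap. The difficulty lies in the many pairs that have so far been awake only briefly. Each of these gets a hidden \emph{watcher}, which raises an alarm when the pair starts to accumulate regret. The rounds concerned then go to SI-EXP3. This is affordable if alarms are rare.

Alarms are frequent only if some arm $j$ is often better than predicted. Consider the arms to which $j$ is likely to be compared, under the posterior law of the target pair. If they are just as good, the learner can notice this by exploring them, which is cheaper than exploring $j$. If they are worse, playing $j$ earns negative regret, which pays for the alarms. A \emph{public explorer} handles the first case and a \emph{private explorer} handles the second.

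\subsection{Algorithm: SI-Watch}\label{sec:alg}

Fix a prior as in Lemma~\ref{lem:bayes}. Let $\Lambda=C_0A\lceil\log T\rceil$, where $C_0$ is a large absolute integer constant. We assume $T\ge\Lambda^{50}$, since otherwise SI-EXP3 will suffice. Set
\begin{gather*}
\lambda=\sqrt{T/\log\Lambda},\qquad h=\sqrt T\log\log T,\qquad n=\lfloor T\Lambda^{-40}\rfloor,\qquad \rho=\Lambda^{-1},\qquad \beta=\Lambda^{-8},\\
\tau=\Lambda^6,\qquad \xi=\sqrt T\Lambda^{-6},\qquad \xi'=\sqrt T\Lambda^{-12},\qquad \varepsilon_m=2^{-m}\Lambda^{-6}\quad(m\ge0).
\end{gather*}
Before play, the learner draws a set $W$ that contains each pair independently with probability $\beta$. It also draws independent uniform variables on $[0,1]$: one $U_{e,c}$ for each pair $e$ and integer $c\ge0$, and one $\zeta_t$ for each round.

Let $\cT_e$ consist of the first $n$ rounds in which $e$ is awake, or all of them if there are fewer. In any later round in which $e$ is awake, we call it \emph{old}. Round $t$ is \emph{closed} if $t\in\cT_e$ for some pair $e$ that raised an alarm before round $t$. Otherwise it is \emph{open}.

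\paragraph{Sharing a round.} In a way that depends only on $S_t$, we reserve disjoint slots in $[0,1]$. The \emph{main player} gets a slot of length $1-3\rho$, each of the two explorers gets length $\rho$, and the watcher of each awake pair gets length $\rho/A^2$. A component \emph{requests arm $a$ with probability $v(a)$} by assigning to $a$ a part of its own slot of length $v(a)$.

If $\zeta_t$ falls in an assigned part, that component plays that arm. Otherwise the round goes to a copy of SI-EXP3 with $\eta=(\log T)/\sqrt T$, which has its own randomness and shares nothing with the other components. No requests are made in closed rounds.

\paragraph{Two posteriors.} The \emph{common history} at round $t$ consists of $S_1,\dots,S_t$, the earlier alarms, and the earlier plays and observed losses of the main player and of the public explorer.

The \emph{private} $\sigma$-field $\cF'_t$ is generated by the common history, the set $W$, and the earlier plays and observed losses of the private explorer. Put
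\[
q'_t(e)=\P\big((I,J)=e\mid\cF'_t\big),\qquad \mu'_t=\E[\ell_t\mid\cF'_t],
\]
and let $q'_0$ be the prior law of $(I,J)$.

We keep coarse records of $q'$. For a level $m$ and a pair $e$, let $s$ be the time of their previous record, or $0$ if there is none. At time $t$, if $|\sqrt{q'_t(e)}-\sqrt{q'_s(e)}|\ge\varepsilon_m/2$, we make the record $(t,e,z)$, where $z$ is the multiple of $\varepsilon_m$ nearest to $\sqrt{q'_t(e)}$. Let $\cR_m$ be the set of all level-$m$ records. Let $z^m_t(e)$ be the latest value recorded up to time $t$, starting from $\sqrt{q'_0(e)}$. Then
\begin{equation}\label{eq:quant}
\big|z^m_t(e)-\sqrt{q'_t(e)}\big|\le\varepsilon_m .
\end{equation}
The algorithm uses only level $0$. The other levels serve the analysis.

The \emph{public} $\sigma$-field $\cF_t\subseteq\cF'_t$ is generated by the common history and the level-$0$ records up to time $t$. Define $q_t$ and $\mu_t$ as above, with $\cF_t$ in place of $\cF'_t$.

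These definitions proceed by recursion on $t$. Each posterior quantity is a fixed function of a history that takes finitely many values. We set it to zero on histories of probability zero.

\paragraph{The main player.} Let $\mu^*_t=\min_{a\in S_t}\mu_t(a)$ and $\Delta_t(a)=\mu_t(a)-\mu_t^*$. In an open round put
\[
p_t(a)=\frac1{\nu_t+\lambda\Delta_t(a)}\qquad(a\in S_t),
\]
where $\nu_t\in[1,A]$ makes these numbers sum to one. In a closed round put $p_t=0$. The main player requests $(1-3\rho)p_t$.

\paragraph{The explorers.} Consider the continuous-time Markov chain on $S_t$ that jumps from $a$ to $b$ at rate $q_t(a,b)$. Let $\sigma_{t,j}$ be its law, when started at $j$, at an independent exponential time of mean $\tau$. Let $d_t(j)=\mu_t(j)-\ip{\sigma_{t,j}}{\mu_t}$. Define $\sigma'_{t,j}$ and $d'_t(j)$ in the same way from $q'_t$ and $\mu'_t$. The public and private explorers request, respectively,
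\[
v_t=\frac{\rho\chi_t}{A}\sum_{j\in S_t}\frac{\sigma_{t,j}}{1+\xi\, d_t(j)^+},\qquad
v'_t=\frac{\rho\chi'_t}{A}\sum_{j\in S_t}\frac{\sigma'_{t,j}}{1+\xi' d'_t(j)^+}.
\]
Here $\chi_t$ indicates that round $t$ is open, and $\chi'_t$ indicates that it is open and some pair of $W$ is awake.

\paragraph{The watchers.} The \emph{clock} of $e=(i,j)$ at round $t$ is $\sum_{t'\in\cT_e,\,t'\le t}p_{t'}(i)$. For $c\ge0$ let
\[
s_c=2^c\sqrt T,\qquad r_c=h\max\{U_{e,c},1/\log T\}.
\]
\emph{Cell} $c$ consists of the rounds of $\cT_e$ whose clock lies in $(s_c,2s_c]$. At the start of cell $c$, the watcher starts $\mathrm{Test}(s_c,r_c,\log T)$. If this test fires, the watcher starts $\mathrm{Test}(s_c,r_c,\Lambda)$ in the next round of the cell. If the second test fires too, it raises its alarm. All tests are abandoned when the cell ends.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Test$(s,r,\gamma)$ for the pair $(i,j)$.} While $r\le s$, run the following \emph{phase}.
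\begin{enumerate}[nosep]
\item Set $u=160\,s\log\gamma/r^2$ and $\hat x=0$.
\item In each round $t$ of the cell, request $j$ with probability $u\,p_t(i)$. If this request is played, add $(\mu^*_t-\ell_t(j))/u$ to $\hat x$.
\item As soon as $\hat x\ge r$, \emph{fire} and stop. As soon as $\hat x\le-5r$, double $r$ and end the phase.
\end{enumerate}
Once $r>s$, stay idle.
\end{minipage}}
\end{center}
Since $s\le n$, $r\ge\sqrt T/\log T$ and $\gamma\le T$, every phase satisfies
\begin{equation}\label{eq:usmall}
u\le\Lambda^{-37},\qquad ur\le\Lambda^{-37}\sqrt T .
\end{equation}
In particular, each request fits in its slot.

\subsection{Regret Analysis of SI-Watch}

Applying Lemma~\ref{lem:bayes} to SI-Watch gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $A\ge2$, $T\ge16$ and $K\ge 2$, some strategy satisfies
\[
\E\big[\Rint(i\to j)\big]\le C\Big(\sqrt{T\log A}+\sqrt T\log\log T\Big)
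\]
for all $i\ne j$ and all oblivious sequences of losses in $[0,1]$ and availability sets with $|S_t|\le A$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\begin{remark}[Average availability]
The bound of \cite{GSD} depends on $\sum_t|S_t|$. Theorem~\ref{thm:main} likewise holds if we only know that $\sum_t|S_t|\le AT$. After relabelling as in the proof of Lemma~\ref{lem:bayes}, there are at most $AT$ arms. At most $T/\log T$ rounds have $|S_t|>A\log T$. A separate copy of SI-EXP3 handles them with regret $O(\sqrt{T\log(AT)/\log T})=O(\sqrt{T\log A})$. The other rounds, padded at the end with single-arm rounds, form an oblivious sequence. The theorem applies to it with $\lceil A\log T\rceil$ in place of $A$.
\end{remark}

\begin{remark}[Tightness and scope]
With two arms that are always available, internal and external regret coincide, so $\Omega(\sqrt T)$ is a lower bound \cite{ACFS}. Hence Theorem~\ref{thm:main} is optimal up to a factor $O(\log\log T)$ whenever $\log A=O((\log\log T)^2)$. It improves on Lemma~\ref{lem:exp} when $\log K\gg\log A+(\log\log T)^2$, and it does not when $A$ is a power of $K$.
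\end{remark}

\section{Adaptive Adversaries: The Number of Arms Matters}

SI-Watch needs the arms that it finds to be good to remain good when it plays them. An adaptive adversary can prevent this, and then the dependence on $K$ returns for every algorithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $K\ge4$, all $T\ge16$ and every strategy, there are a fixed sequence of sets with $|S_t|\le3$, an adaptive choice of losses, and a fixed pair $(i,j)$ such that
\[
\E\big[\Rint(i\to j)\big]\ge c\sqrt{T\log\min\{K,T\}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With Lemma~\ref{lem:exp}, it shows that the minimax rate against adaptive adversaries is $\Theta(\sqrt{T\log K})$ for all $A\ge3$ and $4\le K\le T$. For $A=3$ and $K=T$, the rate is therefore $\Theta(\sqrt{T\log T})$ against adaptive adversaries and $O(\sqrt T\log\log T)$ against oblivious ones.

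\paragraph{Perspectives.} Three questions remain open.
\textbf{(i)} Can the $\log\log T$ term be removed?
\textbf{(ii)} Is any dependence on $A$ necessary against oblivious adversaries?
\textbf{(iii)} Can a polynomial-time algorithm attain the bound of Theorem~\ref{thm:main}?

\appendix
\section*{\centering Supplementary: Many Asleep, Few Awake}

\section{Appendix for Section 2}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
SI-EXP3 can be written as follows. It keeps a weight $w_t(i,j)$ for each pair, initially $1$. It draws $k_t$ from the stationary law $p_t$ of the chain on $S_t$ with rates $w_t$. This law is positive and satisfies
\begin{equation}\label{eq:stat}
\sum_{i\in S_t\setminus\{j\}}p_t(i)w_t(i,j)=p_t(j)\sum_{k\in S_t\setminus\{j\}}w_t(j,k)\qquad(j\in S_t).
\end{equation}
Let $\hat\ell_t(a)=\ell_t(a)\one\{k_t=a\}/p_t(a)$. Let $\hat r_t(i,j)=p_t(i)(\hat\ell_t(i)-\hat\ell_t(j))$ for awake pairs, and $\hat r_t(i,j)=0$ for the others. The update is $w_{t+1}=w_t\exp(\eta\hat r_t)$.

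We have $\hat r_t\le1$, and \eqref{eq:stat} gives $\sum_ew_t(e)\hat r_t(e)=0$. Let $\Phi_t=\sum_ew_t(e)$. The conditional expectation of $\sum_ew_t(e)\hat r_t(e)^2$ is at most
\[
\sum_{(i,j)\text{ awake}}w_t(i,j)\Big(p_t(i)+\frac{p_t(i)^2}{p_t(j)}\Big)
\le\Phi_t+\sum_{j\in S_t}\frac1{p_t(j)}\sum_{i\in S_t\setminus\{j\}}p_t(i)w_t(i,j)\le2\Phi_t,
\]
again by \eqref{eq:stat}. Since $\exp(x)\le1+x+x^2$ for $x\le1$, each round of $\mathcal D$ increases $\log\Phi_t$ by at most $2\eta^2$ in conditional expectation. Hence $\eta\,\E\sum_{t\in\mathcal D}\hat r_t(i,j)\le2\log K+2\eta^2\E|\mathcal D|$. The first claim follows because $\hat r_t(i,j)$ has the same conditional mean as the regret of the pair in round $t$. For the second claim take $\eta=\sqrt{(\log K)/T}$. If this exceeds $1$, the claim is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
For $K\le AT$ and binary losses there are finitely many instances and finitely many deterministic strategies. By von Neumann's minimax theorem, one randomized strategy has expected regret at most $B$ on every instance.

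For losses in $[0,1]$, feed this strategy a Bernoulli variable of mean $\ell_t(k_t)$. This amounts to rounding all losses independently in advance. Expected regret is unchanged, because $k_t$ is independent of the rounding of round $t$.

For $K>AT$, relabel the arms online in order of first appearance. This uses at most $AT$ labels and turns a fixed sequence into a fixed sequence. A pair containing an arm that never appears has zero regret.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:bayes}, we may fix a prior with $K\le AT$ and binary losses. It suffices to achieve $\E[\Rint(I\to J)]=O(\sqrt{T\log\Lambda}+h)$.

If $T<\Lambda^{50}$, then $K\le\Lambda^{51}$ and Lemma~\ref{lem:exp} gives this bound. So assume $T\ge\Lambda^{50}$, which implies $K\le T^2$, and run SI-Watch.

Below, $C$ denotes absolute constants that do not depend on $C_0$. Let $\cG_t$ be generated by the instance, $W$, all $U_{e,c}$, and all random draws before round $t$. Vectors in round $t$ are indexed by $S_t$. The \emph{regret of a component} is the expected contribution of its plays to $\Rint(I\to J)$. For a component that requests $v_t$, it equals $\E\sum_t\one\{I,J\in S_t\}v_t(I)(\ell_t(I)-\ell_t(J))$.

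\subsection{Entropy and concentration}

Let $(Z_\theta)$ be a finite family of random variables with $\E\exp(Z_\theta)\le1$. Let $\Theta$ be \emph{any} random index, with law $P$. Jensen's inequality gives $\E[Z_\Theta+\log P(\Theta)]\le\log\E\sum_\theta P(\theta)\exp(Z_\theta)\le0$, that is,
\begin{equation}\label{eq:select}
\E Z_\Theta\le H(\Theta).
\end{equation}
Also, a random subset $X$ of a set with at most $M$ elements satisfies
\begin{equation}\label{eq:subset}
H(X)\le1+\E|X|\log M .
\end{equation}
To see this, bound $H(X)$ by the cross-entropy with the law proportional to $M^{-|X|}$. Its normalizing constant is at most $(1+1/M)^M\le\exp(1)$.

For a request vector $v$, write $\|w\|_v^2=\sum_aw(a)^2/v(a)$, with $0/0=0$ and $x/0=\infty$ for $x>0$.

\begin{lemma}\label{lem:conc}
Let $\bar v_t$ be the requests of the main player, or those of the public explorer. For any $\cF_t$-measurable vectors $w_t$,
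\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_t\ip{w_t}{\mu_t-\ell_t}-4\sum_t\|w_t\|_{\bar v_t}^2\Big)\le1 .
\end{equation}
For a finite family $(w^\theta_t)$ of such sequences, any random index $\Theta$ and any $\alpha>0$,
\begin{equation}\label{eq:master}
\E\sum_t\ip{w^\Theta_t}{\mu_t-\ell_t}\le\alpha H(\Theta)+\frac4\alpha\,\E\sum_t\|w^\Theta_t\|_{\bar v_t}^2 .
\end{equation}
Both statements also hold with $(\cF'_t,\mu'_t,v'_t)$ in place of $(\cF_t,\mu_t,\bar v_t)$.
\end{lemma}

\begin{proof}
A coordinate with $|w_t(a)|>\bar v_t(a)/2$ contributes a nonpositive amount to the exponent in \eqref{eq:mgf}. So we may set all such coordinates to zero.

Let $Z_t=w_t(a)(\mu_t(a)-\ell_t(a))/\bar v_t(a)$ if the component plays $a$ in round $t$, and $Z_t=0$ if it does not play. Then $Z_t$ is $\cF_{t+1}$-measurable, $|Z_t|\le1/2$, and
\[
\bar Z_t:=\E[Z_t\mid\cG_t]=\ip{w_t}{\mu_t-\ell_t},\qquad \E[Z_t\mid\cF_t]=0,\qquad \E[Z_t^2\mid\cG_t]\le V_t:=\|w_t\|_{\bar v_t}^2 .
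\]
Use $\exp(x)\le1+x+x^2$ for $|x|\le1$. The process $\exp\sum_t(2Z_t-4V_t)$ is a supermartingale for $(\cF_t)$. The process $\exp\sum_t(2\bar Z_t-2Z_t-4V_t)$ is a supermartingale for $(\cG_t)$. By Cauchy--Schwarz their geometric mean has expectation at most one, which is \eqref{eq:mgf}.

For \eqref{eq:master}, apply \eqref{eq:mgf} to $w^\theta/\alpha$ and use \eqref{eq:select}. The proof for the private explorer is the same.
\end{proof}

Let $m^*=\lceil3\log_2T\rceil$.

\begin{lemma}\label{lem:records}
For $0\le m\le m^*$ we have $H(\cR_m)\le C\varepsilon_m^{-2}\log^2T$.
\end{lemma}

\begin{proof}
Let $\phi(x)=x\log x$. For $x>0$ and $y\ge0$, the inequality $\log z\le z-1$ gives $y\log(y/x)\ge2y-2\sqrt{xy}$. Therefore
\[
\phi(y)-\phi(x)-\phi'(x)(y-x)\ge(\sqrt y-\sqrt x)^2 .
\]
The process $q'_t(e)$ is a martingale in $[0,1]$, absorbed at $0$. Apply the last inequality between its successive record times, capped at $T$, and use optional stopping. The expected number of level-$m$ records of $e$, multiplied by $\varepsilon_m^2/4$, is at most $\E\phi(q'_T(e))-\phi(q'_0(e))\le-\phi(q'_0(e))$. Summing over $e$ gives $\E|\cR_m|\le8\varepsilon_m^{-2}\log K$. There are at most $TK^2(1+1/\varepsilon_m)\le T^9$ possible records, so \eqref{eq:subset} completes the proof.
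\end{proof}

\subsection{The explorers}

\begin{lemma}\label{lem:res}
Let $q\ge0$ be rates on the pairs of a set of at most $A$ arms. Let $\sigma_j$ be defined from $q$ as in Section~\ref{sec:alg}.
\begin{enumerate}[label=(\alph*),nosep]
\item For every vector $f$, $\ \sum_{a,b}\sigma_j(a)q(a,b)(f(a)-f(b))=(f(j)-\ip{\sigma_j}f)/\tau$.
\item For every $b$, $\ \sum_a\sigma_j(a)q(a,b)\le\sigma_j(b)\big(1/\tau+\sum_kq(b,k)\big)$.
\item $\sigma_j(a)\le\sigma_a(a)$. If the rates sum to at most one, then $\sigma_j(j)\ge1/(1+\tau)$.
\item If $\tilde\sigma_j$ comes from rates $\tilde q$ with $\max_e|\sqrt{q(e)}-\sqrt{\tilde q(e)}|\le\varepsilon$, then $|\sqrt{\sigma_j(a)}-\sqrt{\tilde\sigma_j(a)}|\le A\sqrt\tau\,\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Q$ is the generator of the chain, then $\sigma_j(\mathrm{Id}-\tau Q)=\one_j$. In coordinates,
\[
\sigma_j(b)\Big(1+\tau\sum_kq(b,k)\Big)=\one\{b=j\}+\tau\sum_a\sigma_j(a)q(a,b).
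\]
This gives (b) and the second part of (c). Multiplying by $f(b)$ and summing over $b$ gives (a). By the strong Markov property and memorylessness, $\sigma_j(a)$ equals $\sigma_a(a)$ times the probability of reaching $a$ before the exponential time. This proves the first part of (c).

For (d), drive the chain by independent Poisson processes, one for each pair. Given the stopping time $s$ and the numbers of arrivals in $[0,s]$, the law of the final state does not depend on the rates. The Hellinger affinity of Poisson laws with means $x$ and $y$ is $\exp(-(\sqrt x-\sqrt y)^2/2)$. So the two joint laws of $s$ and the counts have affinity at least $\E\exp(-sA^2\varepsilon^2/2)\ge1-\tau A^2\varepsilon^2/2$. By data processing, $\sum_a(\sqrt{\sigma_j(a)}-\sqrt{\tilde\sigma_j(a)})^2\le\tau A^2\varepsilon^2$.
\end{proof}

Define the \emph{gain} of the private explorer as
\[
\Gamma=\E\sum_t\chi'_t\sum_{j\in S_t}d'_t(j)^- .
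\]

\begin{lemma}\label{lem:explorers}
The total regret of the two explorers is at most $C\sqrt T-\Lambda^{-8}\Gamma$.
\end{lemma}

\begin{proof}
Consider the private explorer. Let $w^{ab}_t=v'_t(a)(\one_b-\one_a)$ if $(a,b)$ is awake, and $w^{ab}_t=0$ otherwise. Its regret is
\[
\E\sum_t\ip{w^{IJ}_t}{\mu'_t-\ell_t}+\E\sum_t\sum_{(a,b)\text{ awake}}q'_t(a,b)\,v'_t(a)\big(\mu'_t(a)-\mu'_t(b)\big).
\]
By linearity, Lemma~\ref{lem:res}(b) holds with $v'_t$ in place of $\sigma_j$. Since $v'_t(a)\le\rho$,
\[
\E\big[\|w_t^{IJ}\|^2_{v'_t}\mid\cF'_t\big]=\sum_{\substack{(a,b)\text{ awake}\\ q'_t(a,b)>0}}q'_t(a,b)\Big(v'_t(a)+\frac{v'_t(a)^2}{v'_t(b)}\Big)\le\rho+\rho\Big(\frac A\tau+1\Big)\le3\rho .
\]
Also $H(I,J)\le4\log T$. Optimizing $\alpha$ in \eqref{eq:master} bounds the first term by $C\sqrt{\rho T\log T}\le C\sqrt T$.

By Lemma~\ref{lem:res}(a), the second term equals
\[
\frac\rho{A\tau}\,\E\sum_t\chi'_t\sum_{j\in S_t}\frac{d'_t(j)}{1+\xi'd'_t(j)^+}\le\frac{\rho}{\tau\xi'}\,\E\sum_t\chi'_t-\frac\rho{A\tau}\Gamma .
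\]
Since $W$ is independent of the instance, $\E\sum_t\chi'_t\le\beta A^2T$. So the right side is at most $\sqrt T-\Lambda^{-8}\Gamma$.

The same computation applies to the public explorer. There we drop the negative term and use $\rho T/(\tau\xi)\le\sqrt T$.
\end{proof}

\subsection{Few pairs are exceptional unless the gain is large}

The identity $p_t(i)(\nu_t+\lambda\Delta_t(i))=1$ shows that, in an open round and for all $i,b\in S_t$,
\begin{equation}\label{eq:igw}
p_t(i)\Delta_t(i)\le\frac1\lambda,\qquad \frac{p_t(i)^2}{p_t(b)}\le p_t(i)\big(\nu_t+\lambda\Delta_t(b)\big)\le1+\lambda p_t(i)\Delta_t(b).
\end{equation}
The main player's request is at least $p_t/2$.

For a pair $e=(i,j)$ and an arm $k$, let $b_t^{jk}=k$ if $k\in S_t$, and $b^{jk}_t=j$ otherwise. For an interval $\cI$ of rounds, possibly empty, put
\[
x(e,k,\cI)=\sum_{t\in\cI\cap\cT_e}p_t(i)\big(\mu^*_t-\ell_t(b^{jk}_t)\big),\qquad X_e=\max_{k,\cI}x(e,k,\cI)\ge0 .
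\]
There are at most $T^8$ triples $(e,k,\cI)$, and always $\sum_eX_e\le A^2T\le T^3$.

For a fixed triple, apply \eqref{eq:mgf} for the main player with $w_t=p_t(i)\one_{b_t^{jk}}/(8\lambda)$ on $\cI\cap\cT_e$ and $w_t=0$ elsewhere. By \eqref{eq:igw}, the exponent is at least $(x(e,k,\cI)-n/\lambda)/(8\lambda)$. Markov's inequality and a union bound give
\begin{equation}\label{eq:weak}
\P\Big(\max_eX_e>100\sqrt T\log T\Big)\le T^{-4}.
\end{equation}

Call a pair \emph{exceptional} if $X_e>\sqrt T/\Lambda$, and let $\cE$ be the set of exceptional pairs. The next lemma is the core of the proof.

\begin{lemma}\label{lem:few}
$\E|\cE|\le C\Lambda^{22}\big(1+\Gamma/\sqrt T\big)$.
\end{lemma}

\begin{proof}
Let $N=\E|\cE\cap W|$. We first bound $N$, and then show that $W$ is a representative sample.

For each $e\in\cE\cap W$ choose a triple $(e,k,\cI)$ attaining $X_e$, and let $\Xi$ be the set of chosen triples. By \eqref{eq:subset}, $H(\Xi)\le\Lambda(N+1)$. Define
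\[
g_t=\sum_{((i,j),k,\cI)\in\Xi}\one\{t\in\cI\cap\cT_{(i,j)}\}\,p_t(i)\,\one_{b^{jk}_t},\qquad y_t=\sum_bg_t(b)\,\sigma'_{t,b}.
\]
For each fixed value of $\Xi$, the formula for $g_t$ defines an $\cF_t$-measurable vector. The vectors $g_t$ and $y_t$ are nonnegative and have the same total mass $|g_t|\le A$. Moreover $\E\sum_t|g_t|\le nN$, and $g_t\ne0$ implies $\chi'_t=1$. By the choice of $\Xi$,
\begin{equation}\label{eq:split}
\frac{\sqrt T}\Lambda N\le\E\sum_t\big(|g_t|\mu^*_t-\ip{g_t}{\ell_t}\big)
=\underbrace{\E\sum_t\ip{y_t-g_t}{\ell_t}}_{D_1}+\underbrace{\E\sum_t\ip{y_t}{\mu_t-\ell_t-\Delta_t}}_{D_2}.
\end{equation}

\emph{Step 1: bounding $D_1$.} With $w_t=g_t-y_t$ we have
\[
\ip{y_t-g_t}{\ell_t}=\ip{w_t}{\mu'_t-\ell_t}-\ip{g_t}{d'_t}.
\]
By Lemma~\ref{lem:res}(c), $\|\one_b-\sigma'_{t,b}\|^2_{\sigma'_{t,b}}=1/\sigma'_{t,b}(b)-1\le\tau$. When $\chi'_t=1$, we have $v'_t\ge\rho\,\sigma'_{t,b}/(A(1+\xi'd'_t(b)^+))$ for every $b$. By convexity,
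\[
\|w_t\|^2_{v'_t}\le|g_t|\sum_bg_t(b)\|\one_b-\sigma'_{t,b}\|^2_{v'_t}\le\frac{A^2\tau}\rho\sum_bg_t(b)\big(1+\xi'd'_t(b)^+\big).
\]
Apply \eqref{eq:master} for the private explorer, with $\Theta=\Xi$ and $\alpha=4A^2\tau\xi'/\rho\le4\sqrt T\Lambda^{-3}$. Since $d^+-d=d^-$, we get
\begin{equation}\label{eq:D1}
D_1\le4\sqrt T\Lambda^{-3}H(\Xi)+nN/\xi'+A\Gamma .
\end{equation}

\emph{Step 2: approximating $y_t$.} The vector $y_t$ depends on the private posterior, so we cannot apply the public form of \eqref{eq:master} to it directly. We approximate it using the records. Let $\sigma^m_{t,b}$ be the law defined from the rates $(z^m_t)^2$. Put $\kappa_m=A\sqrt\tau\,\varepsilon_m$ and
\[
\underline\sigma^m_{t,b}(a)=\Big(\big(\sqrt{\sigma^m_{t,b}(a)}-\kappa_m\big)^+\Big)^2,\qquad y^m_t=\sum_bg_t(b)\,\underline\sigma^m_{t,b}.
\]
By \eqref{eq:quant} and Lemma~\ref{lem:res}(d), we have $\sqrt{\sigma'}-2\kappa_m\le\sqrt{\underline\sigma^m}\le\sqrt{\sigma'}$ coordinatewise. Hence
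\begin{equation}\label{eq:approx}
0\le\sigma'_{t,b}(a)-\underline\sigma^m_{t,b}(a)\le4\kappa_m\sqrt{\sigma'_{t,b}(a)} .
\end{equation}
We treat separately the three parts of
\[
y_t=y_t^0+\sum_{m=1}^{m^*}(y^m_t-y_t^{m-1})+(y_t-y_t^{m^*}).
\]

\emph{Step 3: the first part.} We have $q_t=\E[q'_t\mid\cF_t]$, and $z^0_t$ is $\cF_t$-measurable. The set $\{x\ge0:|\sqrt x-z^0_t(e)|\le\varepsilon_0\}$ is an interval. So \eqref{eq:quant} at level $0$ also holds with $q_t$ in place of $q'_t$.

Lemma~\ref{lem:res}(d) and (c) now give $\underline\sigma^0_{t,b}(a)\le\sigma_{t,b}(a)\le\sigma_{t,a}(a)$. Thus $y^0_t(a)\le\min\{y_t(a),A\sigma_{t,a}(a)\}$. Since $d_t(a)\le\Delta_t(a)$, in open rounds $v_t(a)\ge\rho\,\sigma_{t,a}(a)/(A(1+\xi\Delta_t(a)))$. Therefore
\[
\|y^0_t\|^2_{v_t}\le\frac{A^2}\rho\big(|g_t|+\xi\ip{y_t}{\Delta_t}\big).
\]
Apply \eqref{eq:master} for the public explorer, with $\Theta=\Xi$ and $\alpha=8A^2\xi/\rho\le8\sqrt T\Lambda^{-3}$:
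\begin{equation}\label{eq:lev0}
\E\sum_t\ip{y^0_t}{\mu_t-\ell_t}\le8\sqrt T\Lambda^{-3}H(\Xi)+\frac{nN}{\xi}+\frac12\E\sum_t\ip{y_t}{\Delta_t}.
\end{equation}

\emph{Step 4: the other two parts.} Let $1\le m\le m^*$ and $w_t=y^m_t-y_t^{m-1}$. For each fixed value of $\Theta=(\Xi,\cR_m,\cR_{m-1})$, this formula defines an $\cF_t$-measurable vector. By \eqref{eq:approx}, $|\underline\sigma^m-\underline\sigma^{m-1}|\le8\kappa_m\sqrt{\sigma'}$. Cauchy--Schwarz then gives $w_t(a)^2\le64A\kappa_m^2\,y_t(a)$. Since $1/p_t(a)\le A+\lambda\Delta_t(a)$ in open rounds,
\[
\|w_t\|^2_{(1-3\rho)p_t}\le128A\kappa_m^2\big(A|g_t|+\lambda\ip{y_t}{\Delta_t}\big).
\]
Apply \eqref{eq:master} for the main player with $\alpha_m=1024\,m^*A\kappa_m^2\lambda$. We have $\sum_m\alpha_m\le CA^3\tau\varepsilon_0^2\lambda\log T\le C\sqrt T\Lambda^{-3}$. By Lemma~\ref{lem:records},
\[
\sum_{m=1}^{m^*}\alpha_m\big(H(\cR_m)+H(\cR_{m-1})\big)\le CA^3\tau\lambda\log^4T\le C\sqrt T\Lambda^{10}.
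\]
Summing over $m$ therefore yields
\begin{equation}\label{eq:levm}
\E\sum_t\ip{y^{m^*}_t-y^0_t}{\mu_t-\ell_t}\le C\sqrt T\big(\Lambda^{-3}H(\Xi)+\Lambda^{10}\big)+\frac{AnN}\lambda+\frac12\E\sum_t\ip{y_t}{\Delta_t}.
\end{equation}
Finally $\kappa_{m^*}\le T^{-3}$, so by \eqref{eq:approx} the part $y_t-y_t^{m^*}$ contributes at most $4A^2T\kappa_{m^*}\le4$.

\emph{Step 5: the bound on $N$.} The last terms of \eqref{eq:lev0} and \eqref{eq:levm} cancel against the term $-\E\sum_t\ip{y_t}{\Delta_t}$ in $D_2$. Each of $n/\xi'$, $n/\xi$ and $An/\lambda$ is at most $\sqrt T\Lambda^{-2}$. Combining this with \eqref{eq:split}, \eqref{eq:D1} and $H(\Xi)\le\Lambda(N+1)$ gives
\[
\frac{\sqrt T}\Lambda N\le\frac{C\sqrt T}{\Lambda^2}N+C\sqrt T\Lambda^{10}+A\Gamma .
\]
For $C_0$ large enough, it follows that $N\le C(\Lambda^{11}+\Lambda^2\Gamma/\sqrt T)$.

\emph{Step 6: from $\cE\cap W$ to $\cE$.} The set $W$ and the private explorer affect the main player, the public explorer and the watchers only through $\cR_0$. For a fixed value $M$ of $\cR_0$, run these components with their records read from $M$. Let $\cE_M$ be the resulting exceptional set. Then $\cE=\cE_{\cR_0}$.

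Each $\cE_M$ is a function of the instance and the variables $\zeta_t$ and $U_{e,c}$. \emph{Because the adversary is oblivious}, $\cE_M$ is independent of $W$. Since $1-\beta+\beta\exp(-1)\le\exp(-\beta/2)$, we obtain
\[
\E\exp\Big(\frac\beta2|\cE_M|-|\cE_M\cap W|\Big)\le1 .
\]
By \eqref{eq:select} and Lemma~\ref{lem:records}, $\frac\beta2\E|\cE|\le N+H(\cR_0)\le N+C\Lambda^{14}$. With $\beta=\Lambda^{-8}$, this proves the lemma.
\end{proof}

\subsection{The watchers}

A pair has at most $\log T$ cells, and a test has at most $2\log T$ phases. The weights $p_t(i)$ in cell $c$ sum to at most $2s_c$.

For $e=(i,j)$, the \emph{true sum} over a set of rounds is the sum of $p_t(i)(\mu^*_t-\ell_t(j))$ over that set. Within a phase, let $x$ be the true sum since the phase began. A test is \emph{accurate} if $|\hat x-x|\le r/2$ throughout each of its phases, where $r$ is the threshold of that phase.

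\begin{lemma}\label{lem:test}
Given $\cG_t$ at its first round, a test with parameter $\gamma$ is accurate with probability at least $1-\gamma^{-3}$. For an accurate test in cell $c$ of $e$:
\begin{enumerate}[label=(\alph*),nosep]
\item the true sum since its start is at most $2r_c$ at all times, up to and including the round in which it fires;
\item if it fires, then $e\in\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one phase. Given $\cG_t$, the increment of $\hat x$ has mean equal to the increment of $x$. It has absolute value at most $1/u$ and second moment at most $p_t(i)/u$. Let $\theta=20\log\gamma/r$, so that $\theta/u=r/(8s)\le1$. Then both processes $\exp(\pm\theta(\hat x-x)-\theta^2\sum_tp_t(i)/u)$ are supermartingales. By Ville's inequality, $|\hat x-x|$ exceeds $r/2$ during the phase with probability at most
\[
2\exp\big(-\theta r/2+2s\theta^2/u\big)=2\gamma^{-5}.
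\]
There are at most $2\log T\le2\gamma$ phases and $\gamma\ge4$, which proves the probability bound.

Suppose the test is accurate. Since $1/u\le r/2$, within any phase $x\le r+1/u+r/2\le2r$. During the idle period the true sum is at most $2s<2r$ as well. A phase that ends by doubling has $x\le-4.5r$. This outweighs the bound $4r$ for the phase or idle period that follows it, which proves (a).

In a phase that fires, $x\ge r/2\ge h/(2\log T)>\sqrt T/\Lambda$. Taking $k=j$ in the definition of $X_e$ gives (b).
\end{proof}

\begin{lemma}[Alarms come early]\label{lem:delay}
$\E\sum_{t\in\cT_{(I,J)}}p_t(I)\big(\mu^*_t-\ell_t(J)\big)\le Ch$.
\end{lemma}

\begin{proof}
Condition on the instance and let $e=(I,J)$. Define the \emph{muted run} by using the same random variables and the same decision rules, but suppressing the alarm of $e$. Apart from passing rounds to SI-EXP3, a watcher affects the other components only through its alarm. So the sequence $(p_t,\mu_t)$ of the muted run is independent of $(U_{e,c})_c$. It agrees with the real run up to and including the round of the alarm of $e$. After that round, the real run has $p_t=0$ on $\cT_e$.

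Let $Y_c\ge0$ be the largest true sum over an initial segment of cell $c$ in the muted run. Put $a_c=\min\{1,Y_c/(4h)\}$.

Suppose that all tests of $e$ in the real run are accurate. By Lemma~\ref{lem:test}(a), applied to the two tests of cell $c$, the true sum since the start of that cell never exceeds $4r_c$ in the real run. Hence cell $c$ contributes at most $\min\{Y_c,4r_c\}\le4ha_c$. Moreover, if $Y_c>4r_c$, the alarm must have been raised by the end of cell $c$, and later cells contribute nothing. The rounds before cell $0$ contribute at most $\sqrt T$. So the sum in the lemma is at most
\[
\sqrt T+4h\sum_ca_c\prod_{c'<c}\one\{Y_{c'}\le4r_{c'}\}.
\]

Given the muted sequence, the $r_c$ are independent, and $\P(Y_c>4r_c)\ge a_c$ whenever $a_c>1/\log T$. Cells with $a_c\le1/\log T$ add at most $1$ to the sum over $c$. The other cells add at most $\sum_ca_c\prod_{c'<c}(1-a_{c'})\le1$ in expectation, where both indices range over those cells. So the displayed nonnegative quantity has expectation at most $\sqrt T+8h$.

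Some test of $e$ is inaccurate with probability at most $2/\log^2T$. On that event we bound the sum by $X_e$. After averaging over the instance, \eqref{eq:weak} shows that this event contributes at most $C\sqrt T$.
\end{proof}

\begin{lemma}[Watching is cheap]\label{lem:cost}
The total regret of the watchers and of SI-EXP3 is at most $Ch+C\Lambda^{-34}\sqrt T\,\E|\cE|$.
\end{lemma}

\begin{proof}
\emph{The watchers.} Only watchers of pairs $e=(i,I)$ play arm $I$. In round $t$ of a phase, the conditional expected regret of such a watcher is
\[
u\,p_t(i)\big(\ell_t(I)-\ell_t(b^{IJ}_t)\big)=u\,p_t(i)\big(\ell_t(I)-\mu^*_t\big)+u\,p_t(i)\big(\mu^*_t-\ell_t(b_t^{IJ})\big).
\]
The first term is the conditional mean of the increment of $-u\hat x$, and every phase ends with $\hat x\ge-6r$. The second terms sum to at most $uX_e$ over the phase. So the watchers' regret is at most
\[
\E\sum_{e=(i,I)}\ \sum_{\text{phases of }e}u\,(6r+X_e).
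\]

A pair has at most $\Lambda^2$ phases. By \eqref{eq:usmall} and \eqref{eq:weak}, exceptional pairs contribute at most $C\Lambda^{-34}\sqrt T\,\E|\cE|+1$.

For $e\notin\cE$ we have $X_e\le r$. Since $r$ doubles from phase to phase, a test in cell $c$ then contributes at most $C(\log\gamma)s_c/r_c$. By Lemma~\ref{lem:test}(b), such a pair starts its second test only if its first test was inaccurate. Given $\cG_t$ at the start of the cell, the latter event has probability at most $\log^{-3}T$. So the conditional expected contribution of the cell is at most
\[
C\Big(\log\log T+\frac{\log\Lambda}{\log^3T}\Big)\frac{s_c}{r_c}\le C(\log\log T)\frac{s_c}{r_c}.
\]
The variable $r_c$ is jointly independent of the instance and the event that cell $c$ is entered. It satisfies $\E[1/r_c]=(1+\log\log T)/h$. The values $s_c$ of the cells entered by $e$ sum to at most twice its final clock. The final clocks of the pairs $(i,I)$ sum to at most $\sum_t\sum_ip_t(i)\le T$. Hence non-exceptional pairs contribute at most $CT(\log\log T)^2/h=Ch$.

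\emph{SI-EXP3.} An alarm of $e$ closes at most $|\cT_e|\le n$ rounds. A pair outside $\cE$ raises an alarm only if one of its second tests is inaccurate. Given the instance, this has probability at most $\Lambda^{-3}\log T$. The sets $\cT_e$ are fixed by the instance, and $\sum_e|\cT_e|\le A^2T$. So the expected number of closed rounds is at most $n\E|\cE|+T/\Lambda$.

An open round goes to SI-EXP3 with probability at most $3\rho$. By Lemma~\ref{lem:exp}, applied given the instance, the regret of SI-EXP3 is at most
\[
\frac{4\log T}\eta+2\eta\Big(\frac{4T}\Lambda+n\E|\cE|\Big)\le C\sqrt T+2\Lambda^{-39}\sqrt T\,\E|\cE| .\qedhere
\]
\end{proof}

\subsection{The main player and the conclusion}

\begin{lemma}\label{lem:mainplayer}
The regret of the main player is at most $C(\sqrt{T\log\Lambda}+h)$.
\end{lemma}

\begin{proof}
It suffices to bound $\E\sum_t\one\{I,J\in S_t\}p_t(I)(\ell_t(I)-\ell_t(J))$.

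\emph{Rounds of $\cT_{(I,J)}$.} Write
\[
\ell_t(I)-\ell_t(J)=\Delta_t(I)+\big(\ell_t(I)-\mu_t(I)\big)+\big(\mu^*_t-\ell_t(J)\big).
\]
By \eqref{eq:igw}, the first term contributes at most $n/\lambda\le\sqrt T$. For the second, apply \eqref{eq:master} with $\Theta=(I,J)$ and $w^{ij}_t=-\one\{t\in\cT_{(i,j)}\}p_t(i)\one_i$. The squared norms sum to at most $2n$, so this term contributes at most $C\sqrt{n\log T}\le C\sqrt T$. The third term is bounded by Lemma~\ref{lem:delay}.

\emph{Rounds in which $(I,J)$ is old.} At most $A^2T/n$ pairs ever become old. Number them in the order in which they do, breaking ties lexicographically. Let $\Theta$ be the number of $(I,J)$, or $0$ if it never becomes old. Then $H(\Theta)\le C\log\Lambda$.

Put $w^\theta_t=p_t(i)(\one_j-\one_i)$ if the $\theta$-th pair $(i,j)$ is awake and old in round $t$, and $w_t^\theta=0$ otherwise. This vector is $\cF_t$-measurable. In the former case, \eqref{eq:igw} gives
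\begin{gather*}
p_t(i)\big(\ell_t(i)-\ell_t(j)\big)\le\ip{w^\theta_t}{\mu_t-\ell_t}+\frac1\lambda-p_t(i)\Delta_t(j),\\
\|w^\theta_t\|^2_{(1-3\rho)p_t}\le4+2\lambda p_t(i)\Delta_t(j).
\end{gather*}
Apply \eqref{eq:master} with $\alpha=8\lambda$. The terms $p_t(i)\Delta_t(j)$ cancel, so these rounds contribute at most $8\lambda H(\Theta)+3T/\lambda\le C\sqrt{T\log\Lambda}$.
\end{proof}

Adding Lemmas~\ref{lem:explorers}, \ref{lem:cost} and~\ref{lem:mainplayer}, and then using Lemma~\ref{lem:few}, we obtain
\begin{align*}
\E[\Rint(I\to J)]&\le C\big(\sqrt{T\log\Lambda}+h\big)+C\Lambda^{-34}\sqrt T\,\E|\cE|-\Lambda^{-8}\Gamma\\
&\le C\big(\sqrt{T\log\Lambda}+h\big)+\big(C\Lambda^{-12}-\Lambda^{-8}\big)\Gamma .
\end{align*}
Since $\Gamma\ge0$, the last term is nonpositive for $C_0$ large enough. Finally, $\log\Lambda=O(\log A+\log\log T)$, and Lemma~\ref{lem:bayes} yields Theorem~\ref{thm:main}. \qed

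\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this section is independent of Appendix~\ref{app:main}. Let $D\ge1$ be the largest integer with $2^D\le K-2$ and $3D4^D\le T$. Then $D=\Omega(\log\min\{K,T\})$. Put $N=2^D$ and $M=\lfloor T/(3DN^2)\rfloor\ge T/(6DN^2)$.

\paragraph{The adversary.} We use two special arms $a$ and $b$, and $N$ further arms that play a knockout tournament. Each match is decided in advance by an independent fair coin. Let $i^*$ be the champion. Stage $d=0,\dots,D-1$ has $N_d=N2^{-d}$ contestants, and we set
\[
m_d=4^dM,\qquad\delta_d=\frac1{64\sqrt{m_d}} .
\]
In stage $d$, each contestant $i$ receives an episode of $(2N_d+1)m_d$ rounds with $S_t=\{i,a,b\}$. The two episodes of a match are consecutive. Until $b$ has been played $m_d$ times in the episode, the losses are
\[
\ell_t(i)=\tfrac12,\qquad\ell_t(a)=\tfrac12+\delta_d,\qquad
\ell_t(b)\sim\begin{cases}\mathrm{Ber}(\frac12-\delta_d)&\text{if $i$ wins this match,}\\ \mathrm{Ber}(\frac12+7\delta_d)&\text{otherwise,}\end{cases}
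\]
with independent draws. For the rest of the episode all losses are zero.

A stage lasts at most $3N^2M$ rounds, so all stages fit in the horizon. Any remaining rounds have $S_t=\{a\}$. Given the coins, the availability sequence is fixed.

\paragraph{The regret of one episode.} Let
\[
Z=\Rint(b\to a)+\Rint(i^*\to b)+\Rint(a\to i^*).
\]
Fix a match in stage $d$, and write $m=m_d$ and $\delta=\delta_d$. Condition on the history before the match and on the coins of earlier matches. Let $i$ be one of its two contestants. Let $\P_+$ and $\P_-$ be the laws of the learner's plays and observations during the match when $i$ wins and loses, respectively.

Arm $b$ yields at most $2m$ informative samples in the match. The divergence between the two Bernoulli laws is at most $5(8\delta)^2$ in either direction. By the chain rule, $\mathrm{KL}(\P_+\|\P_-)\le640m\delta^2=5/32$. By Pinsker's inequality, the total variation distance is at most $1/3$.

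Let $V\le m$ be the number of plays of $b$ in the episode of $i$ before the losses turn to zero. Let $\theta=\P_+(V=m)$. Since $\E_-V\ge\E_+V-m/3$, the expected contribution of this episode to $\Rint(b\to a)$ is
\[
\tfrac12\big(6\delta\,\E_-V-2\delta\,\E_+V\big)\ge2\delta\,\E_+V-\delta m\ge2\delta m\theta-\delta m .
\]

The episode contributes to the other two terms of $Z$ only if $i=i^*$. This event has conditional probability $1/N_d$, and given it the law of the match is $\P_+$. Each play of $i$ or $a$ before the losses turn to zero then adds $\delta$ in expectation. If $V<m$, there are at least $2N_dm$ such plays. So the expected contribution to these two terms is at least $2\delta m(1-\theta)$.

\paragraph{Conclusion.} Each episode of stage $d$ adds at least $\delta_dm_d$ to $\E Z$. Therefore
\[
\E Z\ge\sum_{d=0}^{D-1}N_d\delta_dm_d=\frac{DN\sqrt M}{64}\ge\frac1{64}\sqrt{\frac{DT}6}.
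\]
Fix an outcome of the tournament coins for which the conditional expectation of $Z$ is at least this large. Now $i^*$ and the availability sequence are deterministic. One of the three fixed pairs $(b,a)$, $(i^*,b)$, $(a,i^*)$ has expected regret at least a third of this bound. \qed

\end{document}
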